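\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Transport-Based Frank-Wolfe Algorithm.
Linear Rates without a Condition Number for Rough Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SWAP method of Allende, Frandi, \~Nanculef and Sartori maximizes a concave
function on the simplex by moving weight between two coordinates. Its linear
rate depends on the number $m$ of variables and on a condition number. Later
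analyses of Frank-Wolfe methods replaced $m$ by the sparsity $s$ of the
solution, but kept the condition number.

We change the way the coordinates are selected, and prove a linear rate that
is governed by an optimal transport cost and holds at every iteration. For
quadratic problems built on a \emph{rough} kernel, such as the Laplace kernel,
the condition number then disappears. Each two-coordinate step multiplies the
error by at most $1-1/\cO(m\log^2 m)$, for all data in any dimension and for
all bandwidth and regularization parameters. This covers the usual SVM duals.
For one-class problems on the simplex, a variant that activates at most one
coordinate per iteration reaches accuracy $\varepsilon$ in
$\cO(s\log^3(s/\varepsilon))$ iterations, independently of $m$.

These bounds are optimal up to logarithms. The first-order SWAP, away-step and
pairwise methods can need $\Omega(1/\varepsilon)$ iterations already for $m=4$.
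Among Gaussian scale mixtures, the rough kernels are exactly those for which
two-coordinate line-searches can have a rate depending on $m$ alone.
\end{abstract}

\section{Introduction}

We study how fast Frank-Wolfe (FW) methods can solve the problem
\begin{equation}\label{eq:simplex}
\maximize_{\alpha}\; g(\alpha)\quad\mbox{subject to}\quad
\alpha\in S:=\{\alpha\in\bbR^m:\uno^T\alpha=1,\ \alpha\ge0\},
\end{equation}
where $g$ is concave. We also consider the feasible set
\begin{equation}\label{eq:box}
X:=\{\alpha\in\bbR^m:\uno^T\alpha=\zeta,\
\underline\alpha\le\alpha\le\overline\alpha\}.
\end{equation}
The bounds may be infinite, so $S$ is a special case of $X$.

\paragraph{FW Methods and Aim of this Paper}
Allende, Frandi, \~Nanculef and Sartori \cite{swap} introduced the SWAP method
for problem (\ref{eq:simplex}). Their main result, Proposition 2 of
\cite{swap}, assumes Robinson's second order condition. It states that
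eventually each iteration, other than a drop step, multiplies the error by at
most $1-1/M$, where
\begin{equation}\label{eq:old}
M=4N_{\rm R}\,m\,L.
\end{equation}
Here $L$ bounds the Hessian and $N_{\rm R}$ measures the sensitivity of the
solution to perturbations. The product $N_{\rm R}L$ is a condition number.
Later work made such rates global \cite{lj} and replaced $m$ by the number $s$
of non-zero coordinates of the solution \cite{gm,pr,wpp}. These bounds still
contain a condition number. Our aim is to remove it for as many kernels as
possible.

\paragraph{Applications to Kernel Learning}
Support Vector Machines (SVMs) and related models lead to objectives
\begin{equation}\label{eq:quad}
g(\alpha)=b^T\alpha-\tfrac12\alpha^T(K+B)\alpha,\qquad K_{ij}=\kappa(x_i,x_j).
\end{equation}
Here $x_1,\dots,x_m$ lie in a Euclidean space and $B$ is a non-negative diagonal
matrix, typically $I/C$ with $C\in(0,\infty]$. We consider kernels
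\begin{equation}\label{eq:kernel}
\kappa(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}\,\nu(dt),
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. Up to scaling and additive
constants, these are all the non-constant continuous radial kernels that are
positive definite in every dimension \cite{schoenberg}. Two inputs at distance
$r$ have feature vectors at distance
\[
D(r):=\Big(2\int_0^\infty(1-e^{-tr^2})\,\nu(dt)\Big)^{1/2}.
\]
The function $D$ is increasing, is bounded by $\sqrt2$, and satisfies
$D(2r)<2D(r)$ for $r>0$.

\begin{definition}
The kernel (\ref{eq:kernel}) is \emph{rough}, with exponent $a\in(0,1)$, if
$D(2r)\le2^aD(r)$ for all $r>0$.
\end{definition}

For $0<\beta<2$, the kernel $\exp(-\gamma\|x-x'\|^\beta)$ is rough with
$a=\beta/2$ for every $\gamma>0$, by concavity of $1-e^{-t}$. The Laplace kernel
is the case $\beta=1$. The Gaussian kernel is not rough. Roughness does not
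make $K$ well conditioned, since data points may be arbitrarily close.

\paragraph{Contributions}
We give two methods whose error contracts by a factor $1-1/M$ at every
iteration. For a general concave $g$, we bound $M$ by a transport cost between
the iterate and the solution (Proposition \ref{prop:rate}). Under quadratic
growth this recovers the best known order of $M$. Our main result, Theorem
\ref{thm:main}, shows that for (\ref{eq:quad}) with a rough kernel
\[
M=\cO(m\log^{1+a}m)
\]
for two-coordinate steps on any set $X$. On the simplex, with $B=I/C$ and until
the error falls below $\varepsilon$, the second method has
\[
M=\cO\Big(s\log^{1+a}\big(2s(1+\min\{C,1/\varepsilon\})\big)\Big).
\]
The hidden constants depend on $a$ only. In the latter setting, the iteration
bounds that earlier analyses give for arbitrary data are
$\cO(s\,C\log(1/\varepsilon))$ and $\cO(1/\varepsilon)$, for $C\ge1$. Thus the
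dependence on $\min\{C,1/\varepsilon\}$ drops from linear to polylogarithmic.
The main tool is a dimension-free inequality between transport costs and
kernel norms (Lemma \ref{lem:key}).

\paragraph{Organization}
Section 2 recalls the known rates. Section 3 describes the methods and
Section 4 analyzes them. Section 5 discusses related ideas, Section 6 proves
lower bounds, and Section 7 concludes. The transport inequality is proved in
the Appendix.

\paragraph{Notation}
We fix any maximizer $\alpha^*$ and let $s$ be the size of its support. The
iterates are $\alpha_k$, with errors $h_k=g(\alpha^*)-g(\alpha_k)$, and
$n_k\le m$ counts the coordinates in which $\alpha_k$ and $\alpha^*$ differ.
Within an iteration, $\alpha_i$ and $\nabla_i$ are the coordinates of the
current point and of its gradient. The $e_i$ are the unit vectors, and
$\|v\|_K^2=v^TKv$. Logarithms are to base 2. The symbol $\lesssim$ hides a
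factor that depends only on $a$.

\section{Frank-Wolfe Methods}

\subsection{Search Directions and Optimality Measures}

At $\alpha\in S$, let $i^*$ maximize $\nabla_i$, and let $j^*$ minimize
$\nabla_j$ over the support of $\alpha$. The classical directions are
\begin{equation}\label{eq:classic}
e_{i^*}-\alpha\ \ \mbox{(FW)},\qquad
\alpha-e_{j^*}\ \ \mbox{(away)},\qquad
e_{i^*}-e_{j^*}\ \ \mbox{(SWAP or pairwise)}.
\end{equation}
The SWAP method chooses between the first and the third. A step cut short by
the constraint $\alpha_{j^*}\ge0$ is a \emph{drop step}. The usual stopping test
uses the primal-dual gap
$\Delta_k=\nabla_{i^*}-\alpha_k^T\nabla g(\alpha_k)$, which is at least $h_k$.

\subsection{Known Rates}

We say that $g$ has \emph{quadratic growth} if, for some $\mu>0$,
\begin{equation}\label{eq:qg}
g(\alpha^*)-g(\alpha)\ge\tfrac\mu2\|\alpha-\alpha^*\|_2^2
\qquad\mbox{for all }\alpha\in S.
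\end{equation}
The second order sufficient condition assumed in \cite{swap} gives this near
$\alpha^*$, and concavity extends it to $S$ with a smaller $\mu$.

Lacoste-Julien and Jaggi \cite{lj} proved global linear rates for the away-step
and pairwise methods. They also observed that the proofs in \cite{swap} are
incomplete. Drop steps are hard to count, because they may activate one index
while removing another. Blended pairwise steps \cite{ttp} avoid this problem.

The sharpest rates we know on the simplex come from the sparsity bound of
Garber and Meshi \cite{gm}, from local facial distances \cite{pr,wpp}, and from
steepest descent in the 1-norm \cite{ramesh}. Each is a ratio of a curvature
constant to a growth constant, and is $\cO(sL/\mu)$ for a $\mu$-strongly concave
objective. For two-coordinate steps on $X$, Ramesh \textit{et al}.
\cite{ramesh} obtain $M=\cO(mL/\mu)$. For (\ref{eq:quad}) with $B=0$, these
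ratios can be arbitrarily large when $m$ is fixed.

\section{The Transport SWAP Method}

The directions (\ref{eq:classic}) ignore the fact that weight is cheap to move
between similar coordinates. We measure similarity by
\begin{equation}\label{eq:metric}
d_{ij}:=\sup_{\alpha\in X}
\big(-(e_i-e_j)^T\nabla^2g(\alpha)(e_i-e_j)\big)^{1/2},
\qquad d_{\max}:=\max_{i,j}d_{ij}.
\end{equation}
Each matrix $-\nabla^2g(\alpha)$ defines a seminorm, so $d$ is a pseudometric.
If it is not available, Lemma \ref{lem:step} and Propositions
\ref{prop:global} and \ref{prop:rate} remain valid with any larger pseudometric.

\subsection{Main Construction}

At $\alpha\in X$, put $c_i^+=\overline\alpha_i-\alpha_i$ and
$c_j^-=\alpha_j-\underline\alpha_j$, with the convention $1/\infty=0$. Call
$(i,j)$ an \emph{ascent pair} if $c_i^+>0$, $c_j^->0$ and $\nabla_i>\nabla_j$.
Its \emph{score} is the positive root $\sigma$ of
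\begin{equation}\label{eq:score}
\nabla_i-\nabla_j=\sigma d_{ij}+\sigma^2\Big(\frac1{c_i^+}+\frac1{c_j^-}\Big).
\end{equation}
The root exists, since otherwise $d_{ij}=0$ and $c_i^+=c_j^-=\infty$, and $g$
would be unbounded. The last term penalizes pairs with little room to move.

\begin{algorithm}[ht]
\caption{Transport SWAP on $X$.\label{alg:pair}}
Choose $\alpha_0\in X$.\\
\For{$k=0,1,\ldots$}{
If there is no ascent pair, stop.\\
Find an ascent pair $(i,j)$ with the largest score, and call this score $\sigma_k$.\\
Obtain $\alpha_{k+1}$ by a line-search along $e_i-e_j$ within $X$.}
\end{algorithm}

A direct search costs $\cO(m^2)$ operations. Remark \ref{rem:search} gives a
cheaper one.

\subsection{A Variant using Several Donors}

On the simplex, one coordinate can collect weight from many others. Let
\[
\Psi_i(\sigma):=\sum\nolimits_j\alpha_j\,(\nabla_i-\nabla_j-\sigma d_{ij})_+ .
\]
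This function is continuous, non-negative and non-increasing. The \emph{score}
of the index $i$ is the unique $\sigma\ge0$ with $\Psi_i(\sigma)=\sigma^2$.

\begin{algorithm}[ht]
\caption{Transport SWAP with several donors on $S$.\label{alg:star}}
Choose $\alpha_0\in S$.\\
\For{$k=0,1,\ldots$}{
Find an index $i$ with the largest score $\sigma_k$. If $\sigma_k=0$, stop.\\
Set $J=\{j:\alpha_j>0,\ \nabla_i-\nabla_j>\sigma_kd_{ij}\}$ and
$p=\sum_{j\in J}\alpha_j(e_i-e_j)$.\\
Set $\alpha_{k+1}=\alpha_k+\lambda p$, with $\lambda\in[0,1]$ found by a line-search.}
\end{algorithm}

This is a two-coordinate step when $|J|=1$, and a step towards the vertex $e_i$
when $J$ contains every other active index. With $q$ active indices, each
$\Psi_i$ has at most $q$ breakpoints. Sorting them gives all the scores in
$\cO(mq\log 2q)$ operations.

\subsection{Notes on Kernel Problems}\label{sec:svm}

For (\ref{eq:quad}) and $i\ne j$ we have
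$d_{ij}^2=D(\|x_i-x_j\|)^2+B_{ii}+B_{jj}$. The one-class $L_2$-SVM, the minimum
enclosing ball in feature space, and the choice of convex weights in kernel
quadrature all have the form (\ref{eq:quad}) on $S$, with $B=I/C$ or $B=0$. The
dual of the standard soft-margin SVM has the form (\ref{eq:quad}) on a set $X$,
once each variable is multiplied by its label $y_i=\pm1$.

The two-class $L_2$-SVM treated in \cite{swap} is
\begin{equation}\label{eq:l2}
p^*=\min_{\alpha\in S}\alpha^T\bar K\alpha,\qquad
\bar K=\big(y_iy_j(K_{ij}+1)\big)_{ij}+I/C,
\end{equation}
where we assume $p^*>0$ if $C=\infty$. To solve it, we maximize
\begin{equation}\label{eq:lift}
G(w)=\sum_{i\ge1}y_iw_i-\frac12\Big(w_0^2+\sum_{i,j\ge1}K_{ij}w_iw_j
+\frac1C\sum_{i\ge1}w_i^2\Big)
\end{equation}
subject to $\sum_{i=0}^mw_i=0$ and $y_iw_i\ge0$ for $i\ge1$. Write
$(y_iw_i)_{i\ge1}=t\alpha$ with $t\ge0$ and $\alpha\in S$. Then
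\[
G(w)=t-\tfrac12t^2\alpha^T\bar K\alpha\le\frac1{2\alpha^T\bar K\alpha},
\qquad \max G=\frac1{2p^*}.
\]
Hence, if we start from $w=0$ and reach $h_k\le\varepsilon h_0$ with
$\varepsilon<1$, then $\alpha^T\bar K\alpha\le p^*/(1-\varepsilon)$. The
quadratic form in (\ref{eq:lift}) is the limit of forms $K+B$ on $m+1$ points,
as the extra point $x_0$ tends to infinity.

\section{Convergence Analysis}

We use the following hypotheses.
\begin{itemize}
\item[B1.] $g$ is concave and twice continuously differentiable on an open convex
set containing the feasible set. The $d_{ij}$ are finite, and the problem and
the line-searches attain their maxima.
\item[B2.] $g$ has the form (\ref{eq:quad}) or (\ref{eq:lift}) for a rough kernel
with exponent $a$, and attains its maximum.
\end{itemize}
Note that B2 implies B1. Neither requires a unique solution or strict
complementarity.

Let $\uno^Tv=0$. Call $i$ a \emph{receiver} if $v_i>0$ and a \emph{donor} if
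$v_i<0$. A \emph{plan} for $v$ is a representation
$v=\sum\pi_{ij}(e_i-e_j)$ with $\pi_{ij}\ge0$, where $i$ ranges over receivers
and $j$ over donors. Its \emph{edges} are the pairs with $\pi_{ij}>0$. The
transport cost of $v$, with its Kantorovich-Rubinstein dual form, is
\begin{equation}\label{eq:W}
W(v):=\min_\pi\sum\pi_{ij}d_{ij}
=\max\{\phi^Tv:\ |\phi_i-\phi_j|\le d_{ij}\ \mbox{for all }i,j\}.
\end{equation}
Thus $W$ is a seminorm. We use two standard facts about this linear program.
First, some optimal plan has fewer edges than $v$ has non-zero entries. Second,
by complementary slackness, any non-negative weights on the edges of an optimal
plan form an optimal plan for the vector they represent.

\subsection{Global Convergence}

\begin{lemma}\label{lem:step}
Suppose B1 holds. Let $\bar n=n_k$ for Algorithm \ref{alg:pair} and $\bar n=s$
for Algorithm \ref{alg:star}. Every iteration satisfies
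\begin{equation}\label{eq:step}
h_k-h_{k+1}\ge\tfrac12\sigma_k^2,\qquad
h_k\le\sigma_kW(\alpha^*-\alpha_k)+\bar n\,\sigma_k^2 .
\end{equation}
If the algorithm stops, then $h_k=0$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$, and let $\pi$ be an optimal plan for
$v=\alpha^*-\alpha_k$. Concavity gives
\begin{equation}\label{eq:conc}
h_k\le\sum\pi_{ij}(\nabla_i-\nabla_j).
\end{equation}
If the algorithm stops, no term on the right is positive.

Consider Algorithm \ref{alg:pair}. For the selected pair, the step
$\lambda=\min\{c_i^+,c_j^-,\sigma/d_{ij}\}$ is feasible. By Taylor's formula and
(\ref{eq:score}), it gains at least
\[
\lambda(\nabla_i-\nabla_j)-\tfrac12\lambda^2d_{ij}^2
\ge\tfrac12\lambda\sigma d_{ij}
+\lambda\sigma^2\Big(\frac1{c_i^+}+\frac1{c_j^-}\Big)\ge\tfrac12\sigma^2 .
\]
On every edge of $\pi$, the left side of (\ref{eq:score}) is at most the right
side, because $\sigma$ is the largest score. Receivers satisfy $v_i\le c_i^+$
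and donors satisfy $|v_j|\le c_j^-$. So (\ref{eq:conc}) gives
$h_k\le\sigma W(v)+n_k\sigma^2$.

Consider Algorithm \ref{alg:star}, and put $c=\sum_{j\in J}\alpha_jd_{ij}$. The
slope along $p$ is $\sigma c+\sigma^2$. By the triangle inequality,
$-p^T\nabla^2g\,p\le c^2$ on $S$. The step $\lambda=\min\{1,\sigma/c\}$
therefore gains at least $\frac12\lambda\sigma c+\lambda\sigma^2\ge\frac12\sigma^2$.
Next, $\pi_{ij}\le\alpha_j$, there are at most $s$ receivers, and
$\Psi_i(\sigma)\le\sigma^2$ for every $i$. So (\ref{eq:conc}) gives
\[
h_k\le\sigma W(v)+\sum_{i:\,v_i>0}\Psi_i(\sigma)\le\sigma W(v)+s\sigma^2 .\qedhere
\]
\end{proof}

The lemma includes the steps that hit a bound, so there is no need to count
drop steps.

\begin{proposition}\label{prop:global}
Suppose B1 holds and the feasible set is bounded. Then $h_k\to0$ for both
algorithms. For Algorithm \ref{alg:star},
\begin{equation}\label{eq:gap}
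\Delta_k\le d_{\max}\sigma_k+\sigma_k^2\le d_{\max}\sqrt{2h_k}+2h_k .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:step}), $\sum_k\sigma_k^2\le2h_0$. Hence $\sigma_k\to0$, and then
$h_k\to0$ since $W(\alpha^*-\alpha_k)$ is bounded. For (\ref{eq:gap}), use
$2h_k\ge\sigma_k^2\ge\Psi_{i^*}(\sigma_k)\ge\Delta_k-\sigma_kd_{\max}$.
\end{proof}

\subsection{The Rate of Convergence}

\begin{proposition}\label{prop:rate}
Suppose B1 holds and $h_k>0$. Put $\Lambda_k=W(\alpha^*-\alpha_k)^2/h_k$, and
let $\bar n$ be as in Lemma \ref{lem:step}. Then
\begin{equation}\label{eq:rate}
h_{k+1}\le\Big(1-\frac1{M_k}\Big)h_k,\qquad M_k=2\Lambda_k+4\bar n .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:step}),
$h_k\le\sigma_k\sqrt{\Lambda_kh_k}+\bar n\sigma_k^2
\le\frac12h_k+\sigma_k^2(\frac12\Lambda_k+\bar n)$.
Thus $h_k\le M_k\sigma_k^2/2\le M_k(h_k-h_{k+1})$.
\end{proof}

\begin{remark}
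If $v$ has at most $s$ receivers, then
\begin{equation}\label{eq:l1}
\|v\|_1=2\sum\nolimits_i(v_i)_+\le2\sqrt s\,\|v\|_2 .
\end{equation}
Also $W(v)\le d_{\max}\|v\|_1/2$ and $d_{\max}^2\le2L$. Under (\ref{eq:qg}),
Algorithm \ref{alg:star} therefore has $M_k\le4s(1+2L/\mu)$ for all $k$. This
is the best known order, and it applies under the hypotheses of \cite{swap}.
\end{remark}

For rough kernels, $\Lambda_k$ can be far smaller than $sL/\mu$. Let $W_D$
denote the transport cost for the distances $D(\|x_i-x_j\|)$. The following
lemma is proved in the Appendix.

\begin{lemma}\label{lem:key}
Let $\kappa$ be rough with exponent $a$, and let $\uno^Tv=0$, $v\neq0$.
\begin{itemize}
\item[(i)] If $v$ has $n$ non-zero entries, then
$W_D(v)^2\lesssim n\log^{1+a}(n)\,\|v\|_K^2$.
\item[(ii)] If $v$ has at most $s$ receivers and $0<\theta\le1$, then
\[
W_D(v)^2\lesssim s\log^{1+a}(2s/\theta)\,\big(\|v\|_K+\theta\|v\|_1\big)^2 .
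\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose B2 holds. From any feasible starting point, and for every $k$ with
$h_k>0$, we have $h_{k+1}\le(1-1/M_k)h_k$ with the following bounds.
\begin{itemize}
\item[(i)] For Algorithm \ref{alg:pair} on any set $X$,
\[
M_k\lesssim n_k\log^{1+a}n_k .
\]
\item[(ii)] For Algorithm \ref{alg:star} applied to (\ref{eq:quad}) on $S$, with
$B=I/C$ and $C\in(0,\infty]$,
\[
M_k\lesssim s\log^{1+a}\big(2s(1+\min\{C,1/h_k\})\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Consider (\ref{eq:quad}) and let $v=\alpha^*-\alpha_k$. Optimality gives
$\nabla g(\alpha^*)^Tv\ge0$, so
\begin{equation}\label{eq:growth}
2h_k\ge\|v\|_K^2+v^TBv .
\end{equation}
Since $d_{ij}\le D(\|x_i-x_j\|)+\sqrt{B_{ii}}+\sqrt{B_{jj}}$, a plan that is
optimal for $W_D$ shows that
\begin{equation}\label{eq:diag}
W(v)\le W_D(v)+\sum\nolimits_i\sqrt{B_{ii}}\,|v_i| .
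\end{equation}

(i) The last sum is at most $(n_k\,v^TBv)^{1/2}$. Lemma \ref{lem:key}(i) gives
\[
W(v)^2\lesssim n_k\log^{1+a}(n_k)\,v^T(K+B)v .
\]
Both sides are continuous in $K$, so this also holds for the limiting form in
(\ref{eq:lift}). The derivation of (\ref{eq:growth}) applies to that form as
well. Hence $\Lambda_k\lesssim n_k\log^{1+a}n_k$, and Proposition
\ref{prop:rate} applies.

(ii) By (\ref{eq:l1}) and (\ref{eq:growth}), the sum in (\ref{eq:diag}) is at
most $2\sqrt{2sh_k}$. Take $\theta=\big(s(1+\min\{C,1/h_k\})\big)^{-1/2}$. If
$C\le1/h_k$, then $\theta\|v\|_1\le2\|v\|_2/\sqrt C\le2\sqrt{2h_k}$. Otherwise
$\theta\|v\|_1\le2\theta\le2\sqrt{h_k}$. Lemma \ref{lem:key}(ii) now gives
$\Lambda_k\lesssim s\log^{1+a}(2s/\theta)$, and Proposition \ref{prop:rate}
applies again.
\end{proof}

\subsection{Bounds on the Number of Iterations}

\begin{proposition}\label{prop:count}
Let $0<\varepsilon\le1/2$.
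\begin{itemize}
\item[(i)] For a rough kernel, Algorithm \ref{alg:pair} applied to
(\ref{eq:lift}) from $w=0$ solves (\ref{eq:l2}) within a factor
$1/(1-\varepsilon)$ in $\lesssim m\log^{1+a}(2m)\log(1/\varepsilon)$ iterations.
\item[(ii)] In the setting of Theorem \ref{thm:main}(ii), let $C\ge1$ and start
at a vertex $e_i$ with the largest $b_i$. Then $\Delta_k\le\varepsilon$ for all
$k\ge k_0$, where
\[
k_0\lesssim s\log^{1+a}\big(2s\min\{C,1/\varepsilon\}\big)\log(1/\varepsilon).
\]
\item[(iii)] Under B1 alone, if $\max\{h_0,\varepsilon\}\le2d_{\max}^2$, then
Algorithm \ref{alg:star} has $\Delta_k\le\varepsilon$ for some
$k\le1+16d_{\max}^2/\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main}(i) and Section \ref{sec:svm}.

In (ii) we have $h_0\le1$ and $d_{\max}\le2$. By (\ref{eq:gap}) it suffices to
reach $h_k\le\varepsilon^2/32$, and until then Theorem \ref{thm:main}(ii) bounds
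$M_k$ as required.

For (iii), (\ref{eq:step}) and (\ref{eq:gap}) give
$h_k-h_{k+1}\ge\min\{\Delta_k^2/(8d_{\max}^2),\Delta_k/4\}$. This is at least
$h_k^2/(8d_{\max}^2)$, so $h_k\le8d_{\max}^2/k$. Once $h_k\le\varepsilon$, at most
$8d_{\max}^2/\varepsilon$ further iterations can have $\Delta_k>\varepsilon$.
\end{proof}

In (ii), each iteration needs at most one new column of $K$. If the columns are
stored, the whole run uses $\cO(ms\log^{2+a}(s/\varepsilon))$ kernel evaluations.

\begin{remark}[A cheaper pair search]\label{rem:search}
The distance oracle of Thorup and Zwick \cite{tz} provides, in expected time
$\cO(m^2)$, index sets $H_1,\dots,H_m$ of total size $\cO(m\log m)$ with the
following property. For all $i,j$, some $z\in H_i\cap H_j$ satisfies
$d_{iz}+d_{zj}\le\tau d_{ij}$, where $\tau=\cO(\log m)$. Given $\sigma>0$ and the
gradient, we can test in time $\cO(m\log m)$ whether some $z$ satisfies
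\[
\max_{i:\,z\in H_i,\ c_i^+>0}\Big(\nabla_i-\sigma d_{iz}-\frac{\sigma^2}{c_i^+}\Big)>
\min_{j:\,z\in H_j,\ c_j^->0}\Big(\nabla_j+\sigma d_{jz}+\frac{\sigma^2}{c_j^-}\Big).
\]
Success yields an ascent pair with score above $\sigma$, and we step along it.
Failure yields $h_k\le\sigma^2(\tau^2\Lambda+2m)$, where $\Lambda=\sup_k\Lambda_k$,
by the proofs of Lemma \ref{lem:step} and Proposition \ref{prop:rate}. Start
from $\sigma=\sigma_0$ and halve $\sigma$ after each failure. Then
$h_k\le4\sigma^2(\tau^2\Lambda+2m)$ throughout, so every step contracts the error
with $M=8(\tau^2\Lambda+2m)$. Since $\sigma_0^2\le2h_0$, there are
$\cO(\log(Mh_0/h_k))$ failures up to step $k$. The bound on $\Lambda_k$ in the
proof of Theorem \ref{thm:main}(i) holds at every feasible point, so under B2
this gives $M\lesssim m\log^{3+a}m$.
\end{remark}

\section{Relation to SMO, Transport Inequalities and Other Results}

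\paragraph{Selection Rules}
The use of $d_{ij}$ to select a pair comes from the second order rule for
Sequential Minimal Optimization (SMO) of Fan, Chen and Lin \cite{fcl}, which the
SWAP-2o variant of \cite{swap} adopts. Algorithm \ref{alg:pair} is closest to
maximum-gain selection \cite{gi} and to the Gauss-Southwell-q rule
\cite{ty,ramesh}. Splitting a feasible direction into two-coordinate pieces with
matching signs is the technique of Tseng and Yun \cite{ty}. Ramesh
\textit{et al}. \cite{ramesh} use it with a common curvature constant, and also
propose rules with one constant per coordinate. Such constants cannot detect
that two data points are close.

Moving weight from several vertices to one is an idea of Garber and Hazan
\cite{gh}. Pieper and Walter \cite{pw} merge nearby atoms in their analysis of a
fully corrective method on measures. They obtain a linear rate under
non-degeneracy conditions, with constants that depend on the instance. Distances
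also enter the choice of vertex in \cite{gw,lcr}.

\paragraph{Transport Costs and Kernel Norms}
Vayer and Gribonval \cite{vg} bound Wasserstein distances by powers of kernel
norms on regular classes of measures. A linear rate needs the first power, on
discrete measures. Ball's eigenvalue bound for distance matrices \cite{ball}
concerns discrete data, but depends on the smallest distance between points.
Lemma \ref{lem:key} depends on neither this distance nor the dimension.

Our proof borrows three ideas. The first is to estimate transport with a concave
cost by smoothed $L^1$ norms at many scales, as in Leeb and Coifman \cite{lc}.
The second is to write a kernel as an entrywise square and compare trace with
rank, as in the Schur product bounds of Vyb\'iral \cite{vybiral} and Khare
\cite{khare}. The third is Maurey's sampling argument \cite{pisier}.

\section{Worst-Case Examples}

We first show that the selection rule of the first-order SWAP method had to be
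changed.

\begin{proposition}\label{prop:first}
Fix a kernel (\ref{eq:kernel}), rough or not. For every small $\varepsilon>0$
there are four points and a start $\alpha_0\in S$ with the following property for
$g=-\frac12\alpha^TK\alpha$. Any sequence of exact line-searches along the
directions (\ref{eq:classic}) needs $\Omega(1/\varepsilon)$ iterations to reach
$h_k\le\varepsilon$.
\end{proposition}

\begin{proof}
Let $p_0=1/100$ and $\eta=\varepsilon/p_0^2$. Take the two pairs of points
$(\pm r,0,0)$ and $(0,\pm r,t)$. Choose $r,t$ so that the kernel equals $1-\eta$
within each pair and $(1-\eta)/2$ across pairs. Then $\alpha^*=\uno/4$. The vectors
$e_1-e_2$, $e_3-e_4$ and $w=\frac12(1,1,-1,-1)$ are eigenvectors of $K$, with
eigenvalues $\eta$, $\eta$ and $1$. Write
\[
\alpha^*-\alpha=p(e_1-e_2)+q(e_3-e_4)+2\eta z\,w .
\]
The error is $h=\eta(p^2+q^2)+2\eta^2z^2$. Up to a multiple of $\uno$, the
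gradient is
\[
\tilde\nabla=\eta\,(p+z,\ z-p,\ q-z,\ -q-z),
\qquad\mbox{and}\qquad \alpha^T\tilde\nabla=-2h .
\]
Start at $p=q=z=p_0$. We claim that, for $k\le1/(152\eta)$,
\begin{equation}\label{eq:inv}
|p-p_0|,\ |q-p_0|\le38k\eta p_0\le p_0/4,\qquad 5p_0/8\le|z|\le11p_0/8 .
\end{equation}

Suppose this holds at step $k$, and $k+1\le1/(152\eta)$. Then $2|z|>|p-q|$, so
$(i^*,j^*)$ is $(1,4)$ or $(3,2)$. Each direction in (\ref{eq:classic}) has inner
product at least $0.4$ with $w$ in absolute value, and so has curvature at least
$0.16$. Its slope is at most $\eta(p+q+2|z|)\le6\eta p_0$. The step size is thus at
most $38\eta p_0$. It is not clipped, since all weights exceed $1/5$, and $p$ and
$q$ change by at most the step size.

At the new point, the gradient is orthogonal to the direction. After a pairwise
step this gives $|z|=(p+q)/2$. After a FW or away step, one entry of
$\tilde\nabla$ equals $-2h$, so $|z|$ is within $2h_0/\eta\le p_0/8$ of $p$ or of
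$q$. This proves (\ref{eq:inv}), which implies
$h_k\ge\frac98\eta p_0^2>\varepsilon$.
\end{proof}

For a rough kernel, both of our algorithms solve this example with a constant $M$,
by Proposition \ref{prop:rate} and Lemma \ref{lem:key}(i). Next we show that
roughness is necessary.

\begin{proposition}\label{prop:smooth}
Suppose the kernel (\ref{eq:kernel}) is not rough. For every $M>1$ there are a
problem (\ref{eq:quad}) on $S$ with $m=3$ and a start with $h_0>0$, such that any
sequence of exact two-coordinate line-searches has $h_k\ge(1-1/M)^kh_0$ for all $k$.
\end{proposition}

\begin{proof}
Take three collinear points with spacing $r$. Their feature vectors form an
isosceles triangle whose base angle $\vartheta>0$ satisfies
$\cos\vartheta=D(2r)/(2D(r))$. As the kernel is not rough, we can choose $r$ so
that $\vartheta<\pi/4$ and $\sin^22\vartheta\le1/M$.

Let $g=-\frac12\|\alpha-\alpha^*\|_K^2$ with $\alpha^*=\uno/3$. Up to a constant,
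this has the form (\ref{eq:quad}). View $\alpha-\alpha^*$ as an error vector in the
plane of the triangle, and start with an error normal to the base. Consider the
convex cone of half-angle $\vartheta$ around this normal. Each side of the
triangle has a normal ray in the cone. A line-search along that side moves the
error towards its projection on this ray, and not beyond it. So the error stays
in the cone, and its length is multiplied by at least $\cos2\vartheta$.
\end{proof}

Finally, the factors $n_k$ and $s$ in Theorem \ref{thm:main} are necessary. Take
$m$ equidistant points, with $m$ divisible by 4, and $g=-\frac12\alpha^TK\alpha$.
Then $s=m$, and the error is proportional to $\|\alpha-\uno/m\|_2^2$. Start with
equal weights on half of the indices, where this quantity is $1/m$. If each
iteration activates at most one index, at least $m/4$ weights are still zero
after $m/4$ iterations. Hence $h_{m/4}\ge h_0/4$, which forces $M=\Omega(m)$.

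\section{Conclusions}

For rough kernels, selecting SWAP steps by their transport score replaces the
constant $4N_{\rm R}mL$ of \cite{swap} by $\cO(m\log^{1+a}m)$, from the first
iteration and with no exception for drop steps. By Proposition
\ref{prop:smooth}, no other kernel of the form (\ref{eq:kernel}) admits such a
bound. In particular, the Gaussian kernel does not. With several donors per step,
problems (\ref{eq:quad}) on the simplex are solved in a number of iterations that
is nearly linear in $s$ and independent of $m$.

Two questions are left open. For two-class SVMs, our rate depends on the supports
of both the iterate and the solution, and we have no bound in terms of $s$ alone.
Also, Proposition \ref{prop:first} does not cover SWAP-2o, whose worst case on
rough kernels we have not determined.

\appendix
\section{Technical Results}

We prove Lemma \ref{lem:key}. Throughout the Appendix, $\rho_{ij}=\|x_i-x_j\|$,
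$d_{ij}=D(\rho_{ij})$ and $W=W_D$. Roughness and monotonicity give
\begin{equation}\label{eq:scaling}
D(\lambda r)\le2\lambda^aD(r)\qquad(\lambda\ge1).
\end{equation}
In Sections A.1 to A.3 we fix $v\ne0$ with $\uno^Tv=0$, and an optimal plan $\pi$
for $v$ with at most $N$ edges. We discard the points outside the support of $v$,
so at most $2N$ points remain.

\subsection{Choice of Scales}

Let $\delta_l=2^{-l}$ for $l\ge0$, and let
$\mathcal E(r)=\sum_{i,j}v_iv_je^{-\rho_{ij}^2/r^2}$, which is non-negative.

\begin{lemma}\label{lem:scales}
There are radii $r_0\ge r_1\ge\dots>0$ such that
\begin{equation}\label{eq:scales}
\sum_{l\ge0}\delta_l^2\,\mathcal E(r_l)\le\tfrac43\|v\|_K^2,\qquad
\tfrac12\delta_l\le D(r_l)\lesssim\delta_l .
\end{equation}
Moreover, with $a'=\min\{1,1/a-1\}$, every $\rho>0$ and $d=D(\rho)$ satisfy
\begin{equation}\label{eq:decay}
\delta_l\min\{1,\rho/r_l\}\lesssim d\,\min\{\delta_l/d,\ d/\delta_l\}^{a'} .
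\end{equation}
\end{lemma}

\begin{proof}
Let $Q:(0,1)\to(0,\infty)$ be the non-increasing quantile function of $\nu$, so
that $\|v\|_K^2=\int_0^1\mathcal E(Q(p)^{-1/2})\,dp$. In the interval
$(4^{-l-1},4^{-l})$, choose $p_l$ at which the integrand is at most its mean over
that interval. Set $r_l=Q(p_l)^{-1/2}$. This gives the first bound. Since
$Q(p)r_l^2\ge1$ for $p\le p_l$, we also have
$D(r_l)^2\ge2p_l(1-e^{-1})\ge\delta_l^2/4$.

For the upper bound, let $F(r)=2\int_{p_l}^1(1-e^{-Q(p)r^2})\,dp$. Then
$F(r)\le D(r)^2\le2p_l+F(r)$. The inequality $1-e^{-4t}\ge4e^{-3t}(1-e^{-t})$ and
roughness give
\[
4e^{-3r^2/r_l^2}F(r)\le F(2r)\le4^aD(r)^2\le4^a\big(2p_l+F(r)\big).
\]
Take $r=cr_l$, where $c\in(0,1)$ solves $4e^{-3c^2}=(4+4^a)/2$. It follows that
$F(cr_l)\lesssim p_l$. Thus $D(cr_l)\lesssim\delta_l$, and (\ref{eq:scaling}) gives
$D(r_l)\lesssim\delta_l$.

If $\delta_l\le d$, then (\ref{eq:decay}) is immediate. Otherwise let
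$t=\min\{1,\rho/r_l\}$. Then $\delta_l/2\le D(r_l)\le D(\rho/t)\le2t^{-a}d$. Hence
$\delta_lt\le4^{1/a}d\,(d/\delta_l)^{1/a-1}$.
\end{proof}

Let $u_{l,i}$ be the square root of the Gaussian density with mean $x_i$ and
covariance $(r_l^2/4)I$. These are unit vectors in $L^2$, with
\[
\langle u_{l,i},u_{l,j}\rangle=e^{-\rho_{ij}^2/(2r_l^2)},\qquad
\|u_{l,i}-u_{l,j}\|_2\le\sqrt2\,\min\{1,\rho_{ij}/r_l\}.
\]
Summing the geometric series in (\ref{eq:decay}) gives, for $T\ge1$,
\begin{equation}\label{eq:sums}
\sum_{l}\delta_l\|u_{l,i}-u_{l,j}\|_2\lesssim d_{ij},\qquad
\sum_{l:\ \delta_l\notin[d_{ij}/T,\,Td_{ij}]}\delta_l\|u_{l,i}-u_{l,j}\|_2
\lesssim T^{-a'}d_{ij}.
\end{equation}
Both sums vanish if $d_{ij}=0$. We define the smoothed densities
\[
f_l:=\sum\nolimits_iv_iu_{l,i}^2=\sum\pi_{ij}(u_{l,i}^2-u_{l,j}^2).
\]

\subsection{From Transport Costs to Smoothed Densities}

\begin{lemma}\label{lem:smooth}
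$W(v)\lesssim\log^{a/2}(2N)\sum_{l\ge0}\delta_l\|f_l\|_1$.
\end{lemma}

\begin{proof}
Let $P(\omega)$ be the index of the data point nearest to $\omega$, with ties
broken by the smallest index. Let $R\ge1$, to be chosen below, and put
$\eta=\sqrt N e^{-R^2/4}$.

\emph{Rounding a noisy point.} Let $\omega=x_i+(r_l/2)\xi$, with $\xi$ standard
Gaussian. If $P(\omega)=j$ and $x_j\ne x_i$, then expanding
$\|\omega-x_j\|^2\le\|\omega-x_i\|^2$ gives
$\rho_{ij}\le r_l\langle\xi,(x_j-x_i)/\rho_{ij}\rangle$. So
$\rho_{i,P(\omega)}\le r_lZ$, where $Z$ is the maximum of $1$ and of at most $2N$
standard normal variables. By (\ref{eq:scaling}) and (\ref{eq:scales}), there is
$c_1\lesssim1$ such that
\begin{equation}\label{eq:round}
d_{i,P(\omega)}\le c_1\delta_lZ^a\le c_1\delta_l\big(R^a+(Z-R)_+\big).
\end{equation}
A standard normal variable $Y$ has $\bbE(Y-R)_+^2\le\frac12e^{-R^2/2}$. Hence
$\bbE(Z-R)_+^2\le\eta^2$.

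\emph{Telescoping.} Define the zero-sum vectors
$v^{(l)}=\int f_l(\omega)\,e_{P(\omega)}\,d\omega$. By (\ref{eq:round}),
\[
W(v-v^{(l)})\le c_1\delta_l(R^a+\eta)\|v\|_1\longrightarrow0 .
\]
Also $W(v^{(0)})\le\|f_0\|_1$, because $d_{ij}\le\sqrt2$. For $l\ge1$, let $\chi_l$
be a centered Gaussian vector with covariance $\frac14(r_{l-1}^2-r_l^2)I$. The
function $f_{l-1}$ is the convolution of $f_l$ with the law of $\chi_l$. Therefore
\[
v^{(l-1)}-v^{(l)}=\int f_l(\omega)\,
\bbE\big[e_{P(\omega+\chi_l)}-e_{P(\omega)}\big]\,d\omega .
\]
The dual form in (\ref{eq:W}) now gives
\[
W(v^{(l-1)}-v^{(l)})\le\int|f_l|\,\varphi_l,\qquad
\varphi_l(\omega):=\bbE\,d_{P(\omega),P(\omega+\chi_l)} .
\]

\emph{The cost of one scale.} Suppose $\omega$ has density $u_{l,i}^2$ and is
independent of $\chi_l$. Then $\omega+\chi_l$ has density $u_{l-1,i}^2$. Apply the
triangle inequality through $i$, then (\ref{eq:round}) at both scales, and then
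Jensen's inequality conditionally on $\omega$. With $\tau_l=3c_1\delta_lR^a$, this
yields
\[
\|u_{l,i}\,(\varphi_l-\tau_l)_+\|_2\le3c_1\delta_l\eta\qquad\mbox{for every }i .
\]
Since $|f_l|\le\sum\pi_{ij}|u_{l,i}-u_{l,j}|(u_{l,i}+u_{l,j})$, the Cauchy-Schwarz
inequality gives
\[
\int|f_l|\,\varphi_l\le\tau_l\|f_l\|_1
+6c_1\eta\sum\pi_{ij}\,\delta_l\|u_{l,i}-u_{l,j}\|_2 .
\]

We sum over $l$, and use (\ref{eq:sums}) and the optimality of $\pi$. For some
$c_2\lesssim1$,
\[
W(v)\le c_2R^a\sum_{l\ge0}\delta_l\|f_l\|_1+c_2\eta\,W(v).
\]
We can choose $R\lesssim\sqrt{\log2N}$ so that $c_2\eta\le1/2$, and the claim follows.
\end{proof}

\subsection{From Smoothed Densities to the Kernel Norm}

A direct comparison of the $L^1$ and $L^2$ norms of $f_l$ would lose a factor
exponential in the dimension. We compare two norms of a finite-rank operator
instead.

\begin{lemma}\label{lem:rank}
We have $W(v)^2\lesssim N\log^{1+a}(2N)\|v\|_K^2$. If $v$ has at most $s$ receivers
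and every edge of $\pi$ has $d_{ij}\ge\theta$, where $0<\theta\le1$, then also
\[
W(v)^2\lesssim s\log^a(2N)\log(2N/\theta)\,\|v\|_K^2 .
\]
\end{lemma}

\begin{proof}
Consider the self-adjoint operator on $L^2$
\[
A_l=\sum\nolimits_iv_i\,u_{l,i}\otimes u_{l,i}
=\sum\pi_{ij}\,(u_{l,i}\otimes u_{l,i}-u_{l,j}\otimes u_{l,j}).
\]
Write $\|\cdot\|_{\tr}$ and $\|\cdot\|_F$ for the trace and Hilbert-Schmidt norms.
Then
\[
\|A_l\|_F^2=\sum_{i,j}v_iv_j\langle u_{l,i},u_{l,j}\rangle^2=\mathcal E(r_l).
\]
If $U$ is multiplication by the sign of $f_l$, then
$\|f_l\|_1=\tr(UA_l)\le\|A_l\|_{\tr}$.

Let $T\ge2$. Split $A_l=A_l'+A_l''$, where $A_l'$ collects the edges with
$\delta_l\in[d_{ij}/T,Td_{ij}]$. Unit vectors satisfy
$\|u\otimes u-u'\otimes u'\|_{\tr}\le2\|u-u'\|_2$, so (\ref{eq:sums}) gives
\[
\sum\nolimits_l\delta_l\|A_l''\|_{\tr}\lesssim T^{-a'}W(v).
\]
Let $s_l\le N$ be the number of receivers met by the edges in $A_l'$. This operator
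is a positive semi-definite operator of rank at most $s_l$, minus another positive
semi-definite operator. So it has at most $s_l$ positive eigenvalues. Its trace is
zero, so its trace norm is twice their sum. Hence
\[
\|A_l'\|_{\tr}\le2\sqrt{s_l}\,\|A_l'\|_F
\le2\sqrt{s_l}\,\big(\|A_l\|_F+\|A_l''\|_{\tr}\big).
\]
Lemma \ref{lem:smooth}, the Cauchy-Schwarz inequality and (\ref{eq:scales}) now give
\[
W(v)\lesssim\log^{a/2}(2N)\Big[\Big(\sum\nolimits_ls_l\Big)^{1/2}\|v\|_K
+\sqrt N\,T^{-a'}W(v)\Big].
\]
Take $T=(c_3N)^{1/a'}$, with $c_3$ large in terms of $a$. The last term can then be
absorbed into the left side, which leaves
\[
W(v)^2\lesssim\log^a(2N)\,\Big(\sum\nolimits_ls_l\Big)\|v\|_K^2 .
\]

Each edge occurs in at most $1+2\log T$ of the operators $A_l'$, so
$\sum_ls_l\lesssim N\log2N$. Under the additional hypotheses, $s_l\le s$ for all $l$,
and $s_l=0$ when $\delta_l<\theta/T$. Thus $\sum_ls_l\lesssim s\log(2N/\theta)$.
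\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Part (i) follows from Lemma \ref{lem:rank} with $N=n-1$.

For part (ii), take an optimal plan $\pi$ and write $v=v'+v''$, where $v'$ collects
the edges with $d_{ij}\ge\theta$. Since $\|e_i-e_j\|_K=d_{ij}$,
\begin{equation}\label{eq:short}
\|v''\|_K\le W(v'')\le\theta\|v\|_1 .
\end{equation}
Let $W'=W(v')$, which is the total cost of the edges in $v'$. If $W'=0$ we are done.

Otherwise, draw $N$ of these edges independently, each with probability
$\pi_{ij}d_{ij}/W'$. Let $\hat v$ be the average of the corresponding vectors
$W'(e_i-e_j)/d_{ij}$. Each of these random vectors has mean $v'$ and $K$-norm $W'$.
So some outcome satisfies
\[
\|\hat v-v'\|_K\le W'/\sqrt N .
\]
The sampled edges belong to an optimal plan. They therefore form an optimal plan for
$\hat v$, and $W(\hat v)=W'$. This plan has at most $N$ edges and at most $s$
receivers. Lemma \ref{lem:rank} gives
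\[
W'\le\sqrt\Gamma\,\big(\|v'\|_K+W'/\sqrt N\big),\qquad
\Gamma\lesssim s\log^a(2N)\log(2N/\theta).
\]
Put $\ell=\log(2s/\theta)\ge1$ and $N=\lceil c_4(s\ell)^2\rceil$, with $c_4\ge2$. Then
$\Gamma\lesssim s\,\ell^{1+a}\log^2c_4$. For $c_4$ large in terms of $a$, we have
$\Gamma\le N/4$, and so $W'\le2\sqrt\Gamma\,\|v'\|_K$. Together with
(\ref{eq:short}), this yields
\[
W(v)\le W'+\theta\|v\|_1\lesssim
\sqrt{s\,\ell^{1+a}}\,\big(\|v\|_K+\theta\|v\|_1\big),
\]
which is the claim. \qed

\begin{thebibliography}{99}
\small
\bibitem{swap} H. Allende, E. Frandi, R. \~Nanculef and C. Sartori. A novel
Frank-Wolfe algorithm. Analysis and applications to large-scale SVM training.
arXiv:1304.1014, 2013.
\bibitem{ball} K. Ball. Eigenvalues of Euclidean distance matrices.
\emph{J. Approx. Theory} 68, 1992.
\bibitem{fcl} R.-E. Fan, P.-H. Chen and C.-J. Lin. Working set selection using second
order information for training support vector machines. \emph{JMLR} 6, 2005.
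\bibitem{gh} D. Garber and E. Hazan. A linearly convergent variant of the conditional
gradient algorithm under strong convexity, with applications to online and stochastic
optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{gm} D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly
convergent conditional gradient algorithm for structured polytopes. \emph{NIPS}, 2016.
\bibitem{gw} D. Garber and N. Wolf. Frank-Wolfe with a nearest extreme point oracle.
\emph{COLT}, 2021.
\bibitem{gi} T. Glasmachers and C. Igel. Maximum-gain working set selection for SVMs.
\emph{JMLR} 7, 2006.
\bibitem{khare} A. Khare. Sharp nonzero lower bounds for the Schur product theorem.
arXiv:1910.03537, 2019.
\bibitem{lj} S. Lacoste-Julien and M. Jaggi. On the global linear convergence of
Frank-Wolfe optimization variants. \emph{NIPS}, 2015.
\bibitem{lc} W. Leeb and R. Coifman. H\"older-Lipschitz norms and their duals on spaces
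with semigroups, with applications to earth mover's distance.
\emph{J. Fourier Anal. Appl.} 22, 2016.
\bibitem{lcr} H. Li, L. Condat and P. Richt\'arik. From Frank-Wolfe to projected-vertex
descent. arXiv:2612.20602, 2026.
\bibitem{pr} J. Pe\~na and D. Rodr\'iguez. Polytope conditioning and linear convergence
of the Frank-Wolfe algorithm. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{pw} K. Pieper and D. Walter. Linear convergence of accelerated conditional
gradient algorithms in spaces of measures. \emph{ESAIM: COCV} 27, 2021.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{ramesh} A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and
J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained
optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.
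\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions.
\emph{Ann. of Math.} 39, 1938.
\bibitem{tz} M. Thorup and U. Zwick. Approximate distance oracles. \emph{J. ACM} 52, 2005.
\bibitem{ty} P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly
constrained nonsmooth separable optimization. \emph{J. Optim. Theory Appl.} 140, 2009.
\bibitem{ttp} K. Tsuji, K. Tanaka and S. Pokutta. Pairwise conditional gradients without
swap steps and sparser kernel herding. \emph{ICML}, 2022.
\bibitem{vg} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms
with application to compressive statistical learning. arXiv:2112.00423, 2021.
\bibitem{vybiral} J. Vyb\'iral. A variant of Schur's product theorem and its
applications. \emph{Adv. Math.} 368, 2020.
\bibitem{wpp} E. Wirth, J. Pe\~na and S. Pokutta. Fast convergence of Frank-Wolfe
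algorithms on polytopes. arXiv:2406.18789, 2024.
\end{thebibliography}

\end{document}
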